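# Emergence of Dale's law in two regimes of a neural network with additive stochastic STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dale's law states that each neuron is either excitatory or inhibitory. Network models usually impose it. We prove that spike-timing-dependent plasticity (STDP) can create it. We study the spiking network of Helson, Tanré and Veltz with an additive rule and signed, unbounded weights, which are initially independent and bounded, for instance all zero. We treat two regimes. In the first, the STDP curves are arbitrary and the spiking rate has a narrow range around a value at which potentiation and depression balance. In the second, the range of rates is arbitrary and both curves are close to a common constant on a long interval. In both regimes, with probability tending to one as the number $N$ of neurons grows, the identical neurons split into a fast and a slow population. All weights then follow an explicit block profile, linear in time, for all $t\ge N^\varepsilon$. If the rule potentiates at the lowest rate and depresses at the highest, the fast neurons become purely inhibitory and the slow ones purely excitatory. For general parameters, we give a finite-time sufficient condition for this splitting, and show that the mean-field currents cannot remain sublinear in time in an asynchronous regime.

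---

The outgoing synapses of a neuron usually share one sign. This is known as Dale's law, and theoretical explanations of it have mostly concerned the advantages that it gives a network [1, 2]. A plasticity rule, however, acts on each synapse separately. It is not clear why such a rule should ever make the outgoing weights of a neuron agree in sign, or why identical neurons should adopt different signs.

Helson, Tanré and Veltz [3] recently proposed a mean-field (MF) description of a network of binary neurons with stochastic STDP. Their weights are signed integers, and plasticity is not assumed to be slow. They single out the long-time behaviour as a next step, and they suggest that weight divergence might be prevented without soft or hard bounds. They also note that Dale's law could be imposed, through the initial weights and a rule that forbids changes of sign.

Little is known about this long-time behaviour. When plasticity is infinitely slow, there are recurrence and transience criteria for positive weights [4] and a classification of the dynamics of a single synapse [5]. Rigorous MF limits for networks with random adaptive weights have been obtained on bounded time intervals [6–8]. For an additive rule the long-time problem has a specific difficulty. The weights grow linearly, so the coupling becomes arbitrarily strong, and a vanishing fraction of the neurons can shift the currents of all the others.

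Two earlier observations are close to our mechanism. Izhikevich and Desai [9] showed that nearest-neighbour STDP between independent spike trains has a rate-dependent drift of the Bienenstock–Cooper–Munro type [10]. Babadi and Abbott [11] found, by pairwise analysis and simulation, that STDP sorts excitatory neurons into in-hubs and out-hubs.

Here we determine the long-time behaviour of the finite network of [3], with an additive rule, in two regimes: a narrow range of spiking rates around a balance point, and broad STDP curves of nearly equal height. In both, the network splits permanently into two populations. The most interesting rules are the homeostatic ones, for which a description by a single rate predicts a stable mean weight. In our two regimes these rules produce Dale's law, for every synapse at once. To our knowledge, this is the first proof that STDP can create excitatory and inhibitory cell types in a homogeneous spiking network.

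Section I introduces the model and its typical neuron. Section II states the results, and Section III makes them explicit for exponential STDP curves. All proofs are in the Supplemental Material (SM).

## I. Presentation of the model

### A. Microscopic model

Neuron $i\in\{1,\dots,N\}$ has a state $Z^i_t=(V^i_t,S^i_t)\in\{0,1\}\times\mathbb R^+$. The time $S^i_t$ since its last spike grows at unit speed. The jumps are
$$
(0,S)\xrightarrow{\ \alpha(I^i_t)\ }(1,0),\qquad (1,S)\xrightarrow{\ \beta\ }(0,S),\qquad I^i_t=\frac1N\sum_{j\ne i}W^{ij}_tV^j_t. \tag{1}
$$
The first jump is a spike, and $n^i_t$ counts the spikes of $i$ in $(0,t]$. The weight $W^{ij}_t\in\mathbb Z$ acts from $j$ on $i$.

When $i$ spikes, each $W^{ij}$ gains one with probability $p^+(S^j)$ and each $W^{ji}$ loses one with probability $p^-(S^j)$, all independently. This is the model of [3] with an *additive* rule, meaning that $p^\pm$ do not depend on the weight. We omit the diagonal weights, which do not affect the dynamics.

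The following assumption is in force throughout.

**Assumption A1.** The functions $p^\pm:\mathbb R^+\to(0,1]$ are continuous. There is a constant $K\ge1$ such that:

- $\alpha=a_0+\delta\phi$, where $\delta=a_1-a_0>0$ and $a_0,a_1,\beta\in[1/K,K]$.
- $\phi:\mathbb R\to[0,1]$ is nondecreasing and $K$-Lipschitz, and both $\phi(-x)$ and $1-\phi(x)$ are at most $Ke^{-x/K}$.
- The $Z^i_0$ are i.i.d. The $W^{ij}_0$ are i.i.d., independent of the $Z^i_0$ and bounded by $K$ in absolute value. Their mean is denoted by $w_0$. These laws do not depend on $N$.

A logistic $\phi$, as in [3], with $W_0\equiv0$ is an example.

### B. Toward the macroscopic model

#### 1. Drift of a synapse at constant rates

Suppose that the spiking rate of a neuron is frozen at $a$. Its mean activity is $v(a)=a/(a+\beta)$ and its firing rate is $r(a)=\beta v(a)$. Its interspike interval has the law of $e_1/\beta+e_2/a$, where $e_1,e_2$ are independent standard exponential variables. Set
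$$
G^\pm(a)=\mathbb E\int_0^{e_1/\beta+e_2/a}p^\pm(s)\,ds,\qquad D(a,b)=r(a)r(b)\,[G^+(b)-G^-(a)]. \tag{2}
$$
The stationary mean of $p^\pm(S)$ is $r(a)G^\pm(a)$. Hence $D(a,b)$ is the mean drift of a weight between independent stationary neurons, with postsynaptic rate $a$ and presynaptic rate $b$. Both $G^\pm$ have strictly negative derivatives. For $k,l\in\{0,1\}$ we write $v_k=v(a_k)$, $r_k=r(a_k)$ and $D_{kl}=D(a_k,a_l)$.

**Definition 1.** The rule is *homeostatic* if $D_{00}>0>D_{11}$. That is, it potentiates in a uniformly slow network and depresses in a uniformly fast one.

A homeostatic rule satisfies $G^+(a_1)<G^-(a_1)<G^-(a_0)<G^+(a_0)$. Therefore
$$
D_{k0}>0>D_{k1}\qquad\text{for }k=0,1. \tag{3}
$$
At the extreme rates, the sign of the drift thus depends only on the presynaptic neuron.

#### 2. The typical neuron

For two trajectories $Z,Z'$, the mean weight from $Z'$ to $Z$ is
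$$
w_t(Z,Z')=w_0+\int_{(0,t]}p^+(S'_{u-})\,dn_u-\int_{(0,t]}p^-(S_{u-})\,dn'_u .
$$
The *typical neuron* $Z$ has the jumps (1), with the current
$$
I_t=\mathbb E'\big[V'_t\,w_t(Z,Z')\big]. \tag{4}
$$
Here $Z'$ is an independent copy of $Z$, and $\mathbb E'$ integrates over $Z'$ only. This description keeps whole trajectories, as in [7, 8]. We do not use the partial differential equation of [3]. Proposition S1 shows that the typical neuron is well defined and describes the network on bounded time intervals.

With $\phi_t=\phi(I_t)$, set
$$
q(t)=\mathbb E\phi_t,\qquad d(t)=\sup_{t\le s\le2t}\mathbb E\big[\phi_t(1-\phi_s)+(1-\phi_t)\phi_s\big]. \tag{5}
$$
The quantity $d(t)$ is small when most neurons stay at one end of the sigmoid during $[t,2t]$. In that case, $q(t)$ is close to the fraction of fast neurons.

## II. Main results

**Definition 2.** The network *splits* if there is $q\in(0,1)$ with the following property. For all $\eta,\varepsilon>0$, with probability tending to one as $N\to\infty$, there are labels $\ell_i\in\{0,1\}$ such that $|N^{-1}\sum_i\ell_i-q|\le\eta$ and
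$$
\Big|\frac{n^i_t}t-r_{\ell_i}\Big|\le\eta,\qquad\Big|\frac{W^{ij}_t}t-D_{\ell_i\ell_j}\Big|\le\eta\qquad\text{for all }i\ne j\text{ and all }t\ge N^\varepsilon. \tag{6}
$$
Neurons with label $1$ are called *fast*, and the others *slow*.

Note that (6) allows no exceptional neuron, synapse or late time.

**Main Result 1.** *Fix $\beta$, $\phi$ and the initial laws. The network splits in each of the following cases.*

*(a) Narrow range of rates. Fix curves $p^\pm$, a rate $a>0$ with $G^+(a)=G^-(a)$, and $\theta\in(0,1)$. Take $a_0=a-\theta\delta$ and $a_1=a+(1-\theta)\delta$, with $\delta>0$ small enough.*

*(b) Broad curves. Fix $0<a_0<a_1$ and $A\in(0,1]$. Take any curves with $|p^\pm(s)-A|\le\rho$ for $s\le1/\rho$, with $\rho>0$ small enough.*

*In both cases, splitting persists under small, locally uniform changes of $p^\pm$.*

*If the rule is also homeostatic, Dale's law emerges. For every $\varepsilon>0$, with probability tending to one as $N\to\infty$, at all times $t\ge N^\varepsilon$, every outgoing weight of a fast neuron is negative and every outgoing weight of a slow neuron is positive.*

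The last assertion follows from (3) and (6). In case (a), the rule is homeostatic for small $\delta$ whenever $(G^+-G^-)'(a)<0$.

The mechanism can be read from (2). Since $G^+$ decreases, a rise of all the presynaptic rates works against potentiation, and this can stabilise the population average. Since $G^-$ also decreases, a rise of one postsynaptic rate favours the potentiation of that neuron's inputs. Individual neurons are therefore pushed apart even when the average is stable.

Both cases are deduced from a criterion that requires no small parameter.

**Definition 3.** A number $q$ has *margin* $\kappa>0$ if $\kappa\le q\le1-\kappa$ and, for all $u_0,u_1\in[v_0,v_1]$,
$$
(1-q)u_0D_{10}+qu_1D_{11}\ge\kappa\delta,\qquad(1-q)u_0D_{00}+qu_1D_{01}\le-\kappa\delta. \tag{7}
$$

These inequalities say that, in a population with a fraction $q$ of fast neurons, the currents of fast neurons drift upward and those of slow neurons drift downward.

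**Main Result 2.** *For all $K$ and $\kappa$ there is $\tau_*(K,\kappa)$ with the following property. Suppose that, at one time $t$ with $\tau=\delta^2t\ge\tau_*$, we have $d(t)<\tau^{-2}$ and $q(t)$ has margin $\kappa$. Then the network splits, and its limiting fraction $q$ has margin $\kappa/2$.*

Our last result concerns stabilisation without bounds. We call the typical neuron *asynchronous* if the population rate $\mathbb E[\alpha(I_t)(1-V_t)]$ and the mean $\mathbb Ep^-(S_t)$ converge as $t\to\infty$.

**Main Result 3.** *For any parameters satisfying Assumption A1, if the typical neuron is asynchronous, then*
$$
\limsup_{t\to\infty}\frac{\mathbb E|w_t(Z,Z')|}t\ \ge\ \limsup_{t\to\infty}\frac{\mathbb E|I_t|}t\ >\ 0 .
$$

## III. Exponential STDP curves

For $p^\pm(s)=A_\pm e^{-s/\tau_\pm}$ and $\lambda_\pm=1/\tau_\pm$, formula (2) gives
$$
G^\pm(a)=A_\pm\frac{a+\beta+\lambda_\pm}{(a+\lambda_\pm)(\beta+\lambda_\pm)},\qquad(\log G^\pm)'(a)=-\frac\beta{(a+\lambda_\pm)(a+\beta+\lambda_\pm)} .
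$$
The ratio $\mathcal R=(G^+/A_+)/(G^-/A_-)$ therefore decreases if $\tau_+>\tau_-$ and increases if $\tau_+<\tau_-$. The rule is homeostatic exactly when
$$
\tau_+>\tau_-\qquad\text{and}\qquad\mathcal R(a_1)<A_-/A_+<\mathcal R(a_0). \tag{8}
$$

For an example of case (a), take $\beta=a=1$, $\tau_+=2$, $\tau_-=1$, $A_+=0.54$ and $A_-=0.8$. Then $G^+(1)=G^-(1)=0.6$, and Dale's law emerges for all small $\delta$.

For case (b), fix $A_+\in(0,1)$, $\beta$ and any sigmoid, such as the one in [3], where $a_1/a_0=20$. As $\tau_\pm\to\infty$, the ratio $\mathcal R$ tends to one. Hence, once both time constants are large enough, Dale's law emerges on the whole region (8).

If instead $\tau_+<\tau_-$ and $\mathcal R(a_0)<A_-/A_+<\mathcal R(a_1)$, then $D_{1l}>0>D_{0l}$ for $l=0,1$. In our two regimes the network still splits, but the sign of a weight is now set by its postsynaptic neuron.

## IV. Discussion

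The probabilities $p^\pm$ are of order one in all our results. In case (a), a slow time scale $\delta^{-2}$ arises from the narrow range of rates. In case (b), neurons and synapses evolve on the same time scale. In both cases the argument has to handle unbounded coupling. It does so by showing that the fraction of unsaturated neurons decays faster than the weights grow.

Main Result 1 is perturbative, and its thresholds on $\delta$ and $\rho$ are not explicit. We do not know whether every homeostatic rule makes the network split. Main Result 2 gives a sufficient condition that involves only a bounded time interval. Main Result 3 does not exclude stabilisation by persistent oscillations.

The model also limits the biological interpretation. Its weights are unbounded and may change sign. Moreover, condition (8) orders the time constants in the opposite way to the usual hippocampal fits [12]. We have thus shown that a local rule is sufficient to create Dale's law, and we make no claim about how cell types arise in the brain.

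## V. Conclusion

In two regimes, we have described the additive stochastic STDP network on an infinite time horizon, down to each synapse. In these regimes, homeostatic rules turn identical neurons into fast inhibitory cells and slow excitatory cells, while the weights grow linearly.

---

# Supplemental Material

## S1. Proofs

### A. Preliminaries

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $K$ and $\kappa$, and in particular not on $\delta\le K$ or on $p^\pm$. We write $\phi^i_t=\phi(I^i_t)$, $\alpha^i_t=\alpha(I^i_t)$ and $\gamma_k=a_k+\beta$.

We construct each neuron from two Poisson processes. Its *up marks* $(t,z)$ have unit intensity on $\mathbb R^+\times[0,a_1]$, and cause a spike if $V_{t-}=0$ and $z\le\alpha_{t-}$. Its *down marks* have rate $\beta$ and set $V$ to $0$. The synaptic jumps use further independent uniform variables. Let $\Pi^i_t$ count all marks of neuron $i$ up to time $t$. Then $|W^{ij}_t|\le K+\Pi^i_t+\Pi^j_t$.

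We use two standard inequalities. The first is Bernstein's inequality [13]. If a martingale has jumps at most $b$ and predictable bracket at most $B$, then
$$
\mathbb P(\sup|M-M_0|\ge x)\le2\exp\big(-x^2/(2B+2bx)\big). \tag{S1}
$$
We call a martingale *regular* if its jumps and the time derivative of its bracket are bounded by $C$. An average of regular martingales, with bounded coefficients, is regular.

For the second, let $\mathbb Q$ be obtained from $\mathbb P$ by changing the spiking rate $\alpha_u$ of one neuron to $a\in[a_0,a_1]$ on a bounded stochastic interval $\mathcal J$. Girsanov's theorem for point processes [14] and the entropy inequality give, for every event $E$,
$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\log2+C\,\mathbb E_{\mathbb Q}\int_{\mathcal J}(\alpha_u-a)^2du. \tag{S2}
$$
We call a process $R$ *neutral at rate $a$* for this neuron if it has two properties:

- Under $\mathbb P$, it is a regular martingale plus a drift bounded by $C|\alpha_u-a|$.
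- Under any such $\mathbb Q$, it is a regular martingale on $\mathcal J$.

**Lemma S1.** *Let $a,b\in[a_0,a_1]$. There are functions $f,g$ bounded by $C$, depending only on $a,b,\beta,p^\pm$, and regular martingales $M^i,M^{ij}$ such that*
$$
n^i_t=r(a)t+(1-v(a))\int_0^t(\alpha^i_u-a)(1-V^i_u)\,du+M^i_t+O(1), \tag{S3}
$$
$$
W^{ij}_t=D(a,b)t+\int_0^t\big[(\alpha^i_u-a)f+(\alpha^j_u-b)g\big](Z^i_u,Z^j_u)\,du+M^{ij}_t+O(1). \tag{S4}
$$
*The $O(1)$ terms are bounded by $C$. In each formula, the martingale plus the term containing $\alpha^i_u-a$ is neutral at rate $a$ for neuron $i$. The same statements hold for $n_t$ and $w_t(Z,Z')$.*

*The stationary means of $f,g$ at rates $(a,b)$ are $\bar f=\partial_1D(a,b)$ and $\bar g=\partial_2D(a,b)$.*

*Proof.* The process $n-v(a)V$ jumps by $1-v(a)$ at a spike and by $v(a)$ at a return to rest. Since $a(1-v(a))=\beta v(a)=r(a)$, compensating these jumps gives (S3).

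Two neurons with the same constant rate and the same marks coincide after a down mark followed by a spike. Hence the semigroup $P_u$ of two or three independent constant-rate neurons converges exponentially fast in total variation, uniformly in the initial state. For bounded $F$ with stationary mean $\bar F$, the function
$$
\chi=\int_0^\infty(P_uF-\bar F)\,du
$$
is therefore bounded by $C\|F\|_\infty$. The constant-rate generator maps $\chi$ to $\bar F-F$, and Dynkin's formula applies to $\chi$ [15].

For $z=(v,s)$ and $z'=(v',s')$, choose
$$
F(z,z')=a(1-v)p^+(s')-b(1-v')p^-(s),
$$
so that $\bar F=D(a,b)$. Compensating the jumps of $W^{ij}+\chi(Z^i,Z^j)$ gives (S4), with
$$
f=(1-v)\big[p^+(s')+\chi((1,0),z')-\chi(z,z')\big],\qquad g=(1-v')\big[-p^-(s)+\chi(z,(1,0))-\chi(z,z')\big].
$$
Adding the term in $\alpha^i_u-a$ to the martingale amounts to computing the compensator with $a$ in place of $\alpha^i_u$. This proves neutrality.

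Finally, apply (S4) to independent stationary neurons with rates $(a',b')$ and take expectations. Then $D(a',b')-D(a,b)$ is the mean of $(a'-a)f+(b'-b)g$ under their stationary law. This law is continuous in total variation with respect to $(a',b')$, which identifies the derivatives. ∎

The same use of $\chi$ gives an averaging formula. Let $F$ be a bounded function of at most three independent typical neurons, and let $\bar F$ be its stationary mean at the common rate $a$. Then
$$
\int_0^t(F-\bar F)\,du=O(1+\delta t)+\text{a regular martingale}. \tag{S5}
$$

Lemma S1 also shows that $D$ is $C$-Lipschitz. If some $q$ has a margin, then $D$ takes both signs on $[a_0,a_1]^2$, so $|D_{kl}|\le C\delta$. Moving $q$ by $x$ therefore lowers its margin by at most $C|x|$.

### B. The mean-field limit on bounded intervals

Define $q^N(t)$ and $d^N(t)$ as in (5), with the average over the $N$ neurons in place of the expectation. The next proof uses the classical coupling method [16]. Related results for adaptive networks are in [6–8].

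**Proposition S1.** *The typical neuron exists and is unique. For each $t$, $q^N(t)\to q(t)$ and $d^N(t)\to d(t)$ in probability. Moreover, $q(t)$ and $d(t)$ are continuous in $p^\pm$ for locally uniform convergence.*

*Proof.* We work on a fixed time interval, on which the constants may depend. Put $\Lambda_t=1+\Pi_t$. Consider two neurons with the same initial state and marks, and with currents $I,\tilde I$. Let $B_t$ be the event that their trajectories differ on $[0,t]$. They separate at a rate at most $C|I-\tilde I|$, so
$$
\mathbb E[\Lambda_t1_{B_t}]\le C\int_0^t\Big(\mathbb E[\Lambda_s1_{B_s}]+\mathbb E\big[\Lambda_s|I_s-\tilde I_s|1_{B_s^c}\big]\Big)ds. \tag{S6}
$$

Given an input neuron $Z'$, formula (4) defines an output neuron. Since $|w_s(Z,Z')|\le C\Lambda_s\Lambda'_s$, two inputs give currents that differ on $B_s^c$ by at most $C\Lambda_s\mathbb E'[\Lambda'_s1_{B'_s}]$. By (S6) and Gronwall's lemma, Picard's iteration converges for the distance $\mathbb E[\Lambda_t1_{B_t}]$, and its fixed point is unique.

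If $p^\pm$ are perturbed, the last term of (S6) acquires the error $\mathbb E[\Lambda_s|\tilde w_s-w_s|(Z,Z')]$, evaluated on the unperturbed neurons. This error tends to zero uniformly in $s$, by dominated convergence. Thus $\sup_s\mathbb E|\tilde\phi_s-\phi_s|\to0$, which proves continuity.

Now drive independent typical neurons $\bar Z^i$ by the marks of the network. Construct weights $\bar W^{ij}$ from them, using the network's initial weights and uniform variables. Given $Z^i_0$ and the marks of $i$, the variables $\bar W^{ij}_t\bar V^j_t$, $j\ne i$, are i.i.d. with mean $\bar I^i_t$. Hence
$$
\xi^i_t=\Big|\frac1N\sum_{j\ne i}\bar W^{ij}_t\bar V^j_t-\bar I^i_t\Big|\qquad\text{satisfies}\qquad\mathbb E[\Lambda^i_t\xi^i_t]\le CN^{-1/2}.
$$

Let $\Delta_t=N^{-1}\sum_j\Lambda^j_t1_{B^j_t}$. Outside $B^i_t\cup B^j_t$ we have $W^{ij}_t=\bar W^{ij}_t$. So, outside $B^i_t$,
$$
|I^i_t-\bar I^i_t|\le C\Lambda^i_t\Delta_t+\xi^i_t .
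$$
The average $N^{-1}\sum_i(\Lambda^i_t)^2$ is within $CN^{-1/2}$ of its mean in $L^2$, and $\Delta_t$ is bounded in $L^2$. Averaging (S6) over $i$ therefore gives
$$
\mathbb E\Delta_t\le C\int_0^t\mathbb E\Delta_s\,ds+CN^{-1/2}.
$$
It follows that $\mathbb E|\phi^i_t-\phi(\bar I^i_t)|\le CN^{-1/2}$. The law of large numbers then gives convergence of the averages in (5) at fixed times.

To handle the supremum in (5), note that
$$
\frac1N\sum_i\sup_{u\in[s,s']}|I^i_u-I^i_s|\le C\Big(\frac1N\sum_i\Lambda^i_{s'}\Big)\Big(\frac1N\sum_j\Lambda^j_{s'}(\Pi^j_{s'}-\Pi^j_s)\Big).
$$
The right side converges to a number at most $C(s'-s)$. A finite grid of times completes the proof. ∎

### C. Escape from the threshold

The first lemma concerns one neuron. It says that the neuron must leave a layer of logarithmic width around the threshold, whatever its rate does inside that layer.

**Lemma S2.** *Given $K$, $\kappa$ and the constants in the hypotheses below, there is $\epsilon_0>0$ such that the following holds for every $\nu>0$, once $\tau=\delta^2t$ is large enough in terms of these constants and $\nu$.*

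*Put $L=\epsilon_0\delta^{-1}\log\tau$. Consider a neuron with spiking rate $a_0+\delta\phi_s$, an adapted càdlàg process $Y$ and a stopping time $\zeta\ge t$. Assume that*
$$
\pm(Y_s-Y_u)\ge\kappa\delta(s-u)-C+R^\pm_s-R^\pm_u\qquad(t\le u\le s\le\zeta), \tag{S7}
$$
*where $R^+$ is neutral at rate $a_1$ and $R^-$ is neutral at rate $a_0$. Assume also that*
$$
1-\phi_s\le Ce^{(L-Y_s)/C},\qquad\phi_s\le Ce^{(L+Y_s)/C}\qquad(t\le s<\zeta). \tag{S8}
$$
*Then, with probability at least $1-\tau^{-\nu}$, the process $Y$ has a constant sign and $|Y|\ge L+\kappa\delta t/24$ on the possibly empty interval $[4t/3,\,6t\wedge\zeta]$.*

*Proof.* Put $h=\delta^{-2}\log^3\tau$ and $H=\kappa\delta h/4$. As $\tau\to\infty$, both $L$ and $H/L$ tend to infinity, uniformly in $\delta$.

*Step 1: there is no return from height $H$.* Apply (S1) on at most $6\tau$ windows of length $2h$. Outside an event of probability $C\tau e^{-c\log^3\tau}$, the martingale parts of $R^\pm$ satisfy
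$$
|M^\pm_s-M^\pm_u|\le H/8+\kappa\delta(s-u)/32\qquad(t\le u\le s\le6t).
$$
Suppose that $Y_u\ge H$ for some $u\in[t,\zeta\wedge7t/6]$. While $Y\ge2L$, (S8) bounds the drift of $R^+$ by $\kappa\delta/2$ in absolute value. Then (S7) gives
$$
Y_s\ge H/2+\kappa\delta(s-u)/4>2L,
$$
up to and including the first passage below $2L$. So no such passage occurs by time $6t\wedge\zeta$. For $s\ge4t/3$ we have $s-u\ge t/6$, and the conclusion follows. The case $Y_u\le-H$ is symmetric.

*Step 2: height $H$ is reached.* Fix $u\ge t$ and let $E_u=\{\zeta\le u+h\}\cup\{|Y_{u+h}|\ge H\}$. We claim that $\mathbb P(E_u\mid\mathcal F_u)\ge\tau^{-1/2}$.

Condition on $\mathcal F_u$. We may assume that $u<\zeta$ and, by symmetry, that $Y_u\ge0$. Let $\mathbb Q$ give the neuron the rate $a_1$ on $(u,(u+h)\wedge\zeta]$. Put $s_0=8L/(\kappa\delta)$. By (S7), neutrality and (S1),
$$
\mathbb Q\big(u+s<\zeta,\ Y_{u+s}<\kappa\delta s/4\big)\le2e^{-c\delta^2s}\qquad(s_0\le s\le h).
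$$
Taking $s=h$ gives $\mathbb Q(E_u)\ge1/2$.

For $s\ge s_0$ we have $\kappa\delta s/4\ge2L$. Thus (S8) bounds the expected integral in (S2) by
$$
C\delta^2\big(s_0+\delta^{-2}+he^{-L/C}\big)\le C\epsilon_0\log\tau+C
$$
for large $\tau$. If $\epsilon_0$ is small enough, (S2) proves the claim.

The interval $[t,7t/6]$ contains $\lfloor\tau/(6\log^3\tau)\rfloor$ consecutive windows of length $h$. For large $\tau$, the probability that all the corresponding events fail is at most $\exp(-\tau^{1/3})$. If one of them occurs, then either the conclusion is empty or Step 1 applies. ∎

We now apply this to all neurons at once. If most neurons are saturated, their effect on each current is predictable up to the width $L$. Lemma S2 then forces a much larger fraction to saturate.

**Lemma S3.** *Let $\nu\ge3$ and $t\le N^{1/8}$, and let $\tau=\delta^2t$ be large enough in terms of $K,\kappa,\nu$. Outside an event of probability $\tau^{-\nu}$, the following implication holds. If $d^N(t)\le\tau^{-2}$ and $q^N(t)$ has margin $\kappa$, then:*

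1. *all but at most $N\tau^{-\nu}$ neurons $i$ have a label $\ell'_i\in\{0,1\}$ such that $|\phi^i_s-\ell'_i|\le\tau^{-\nu}$ for all $s\in[2t,8t]$;*
2. *$d^N(4t)\le3\tau^{-\nu}$ and $|q^N(4t)-q^N(t)|\le5\tau^{-2}$.*

*Proof.* Since $t\ge\tau/K^2$ and $N\ge t^8$, both $t$ and $N$ are large. For $s\ge t$, set
$$
\ell_j=1\{\phi^j_t\ge1/2\},\qquad e_s=\frac1N\sum_j|\phi^j_s-\ell_j|,\qquad Y^i_s=\frac1N\sum_{j\ne i}v_{\ell_j}W^{ij}_s .
$$
Let $\zeta=\inf\{s\ge t:e_s>5\tau^{-2}\}$ if $q^N(t)$ has margin $\kappa$, and $\zeta=t$ otherwise. We shall use Lemma S2 with starting time $3t/2$ and constant $\kappa/2$. Let $L$ be the corresponding width.

*Step 1: the drift of $Y^i$.* If $\zeta>t$, the fraction of labels equal to $1$ is within $5\tau^{-2}$ of $q^N(t)$. Apply (S4) with $(a,b)=(a_1,a_{\ell_j})$, multiply by $v_{\ell_j}$ and average over $j$. By (7), the constant part of the drift is at least $\delta(\kappa-C\tau^{-2}-C/N)$. The presynaptic part is at most $C\delta e_s$ in absolute value. The remaining terms are a neutral process and a bounded error.

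This gives (S7) for $Y^i$, with the plus sign and constant $\kappa/2$. The choice $a=a_0$ gives the minus sign.

*Step 2: $Y^i$ is close to the current.* We claim that, outside an event of probability smaller than any fixed power of $1/\tau$,
$$
|I^i_s-Y^i_s|\le L\qquad\text{for }s\in[3t/2,\,9t\wedge\zeta]. \tag{S9}
$$

Fix a small $\epsilon_1>0$. We may assume the following bounds on the marks:

- $\Pi^i_{9t}\le Ct$, $\ N^{-1}\sum_j(\Pi^j_{9t})^2\le Ct^2$ and $\max_j\Pi^j_{9t}\le N^{1/4}$.
- Every unit interval in $[0,9t]$ contains at most $CN$ marks in total, and at most $\epsilon_1L$ marks of neuron $i$.

Indeed, Poisson tails are superexponential. So, for any fixed $m$ and large $\tau$, the last bound fails with probability at most $C\tau\delta^{-2}e^{-mL}$. Since $L\ge\epsilon_0\delta^{-1}\log\tau$, this is smaller than any prescribed power of $1/\tau$ for large $m$, uniformly in $\delta\le K$. The other bounds follow from Poisson tails and moment inequalities for sums of independent variables.

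Write $I^i-Y^i=E^0+E^1$, where
$$
E^k_s=\frac1N\sum_{j\ne i,\ \ell_j=k}W^{ij}_s(V^j_s-v_k).
$$
We have $dV^j=[-\gamma_k(V^j-v_k)+(\alpha^j-a_k)(1-V^j)]ds+dm^j$, where the $m^j$ are regular martingales without common jumps. Hence
$$
dE^k=-\gamma_kE^k\,ds+\frac1N\sum_{j\ne i,\ \ell_j=k}\Big[W^{ij}(\alpha^j-a_k)(1-V^j)\,ds+(V^j-v_k)\,dW^{ij}+W^{ij}_{s-}\,dm^j\Big].
$$
Solve this linear equation from time $t$. On the interval in (S9), its four contributions are bounded as follows.

- The initial value contributes at most $Cte^{-\gamma_kt/2}\le C$.
- By Cauchy–Schwarz, the first source term is at most $C\delta t\sqrt{e_s}\le C/\delta$ before $\zeta$. It therefore contributes at most $C/\delta$.
- The second source term has total variation at most $d\Pi^i+N^{-1}\sum_jd\Pi^j$. It contributes at most $C\epsilon_1L+C$.
- Stop the martingale term when $\max_j\Pi^j$ exceeds $N^{1/4}$. Its jumps are then at most $CN^{-3/4}$, and its bracket up to time $9t$ is at most $CN^{-3/8}$. By (S1), its supremum is at most $1$, except with probability $2e^{-cN^{3/8}}$. After integration by parts, it contributes at most $2$.

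For small $\epsilon_1$ and large $\tau$, the sum of these bounds over $k=0,1$ is at most $L$. This proves (S9).

*Step 3: closing the estimate.* Let $\zeta_i$ be the first time $s\ge3t/2$ at which $s\ge\zeta$ or $|I^i_s-Y^i_s|>L$. Assumption A1 gives (S8) before $\zeta_i$, so Lemma S2 applies. Together with (S9), it shows that, with probability at least $1-\tau^{-2\nu}$, the current $I^i$ has a constant sign and $|I^i|\ge c\delta t\ge c\tau$ on $[2t,9t\wedge\zeta]$. On this event, $|\phi^i-\ell'_i|\le\tau^{-\nu}$ on that interval for some label $\ell'_i$.

By Markov's inequality, at most $N\tau^{-\nu}$ neurons fail to have this property, outside an event of probability $\tau^{-\nu}$.

Now assume the hypotheses of the implication. Since
$$
|\phi^j_s-\ell_j|\le2\big[\phi^j_t(1-\phi^j_s)+(1-\phi^j_t)\phi^j_s\big],
$$
we have $e_s\le2\tau^{-2}$ on $[t,2t]$, and so $\zeta\ge2t$. On $[2t,9t\wedge\zeta]$ we obtain
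$$
e_s\le e_{2t}+2\tau^{-\nu}\le3\tau^{-2}.
$$
Right continuity gives $e_\zeta\ge5\tau^{-2}$ when $\zeta$ is finite. Hence $\zeta>9t$, which proves assertion 1. The bound on $d^N(4t)$ follows from it, and $|q^N(4t)-q^N(t)|\le e_{4t}+e_t\le5\tau^{-2}$. ∎

### D. Proof of Main Result 2

Put $t_k=4^kt$ and $\tau_k=4^k\tau$. Choose $\tau_*\ge50$ so large that Lemma S3 applies with $\nu=3$ and margin $\kappa/2$, and that every number within $13\tau^{-2}$ of $q(t)$ has margin $\kappa/2$.

*Step 1: the hypothesis holds at all later scales.* By Proposition S1, the hypotheses of Lemma S3 hold at $t_0$ with probability tending to one. The lemma can be iterated as long as $t_k\le N^{1/8}$, because
$$
3\tau_k^{-3}<\tau_{k+1}^{-2},\qquad\sum_k5\tau_k^{-2}<6\tau^{-2}.
$$
All the steps succeed with probability at least $1/2$ for large $N$. For fixed $k$, the limits in Proposition S1 are deterministic, so they must satisfy the same bounds:
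$$
d(t_{k+1})\le3\tau_k^{-3}<\tau_{k+1}^{-2},\qquad|q(t_{k+1})-q(t_k)|\le5\tau_k^{-2}.
$$
Thus $q(t_k)$ converges to a number $q$ with margin $\kappa/2$.

*Step 2: every neuron saturates.* From now on the constants may depend on all the parameters. We may assume that $\varepsilon<1/8$. Put $\nu=3/\varepsilon$, $s_1=N^{\varepsilon/2}$ and $s_2=N^{1/8}$.

Restart the iteration from $t_k$, with $k$ large and this value of $\nu$. By Step 1 and Proposition S1, all the steps now succeed with probability at least $1-2\tau_k^{-\nu}-o(1)$. The successive values of $q^N$ then stay within $13\tau_k^{-2}$ of $q$, and within $13\tau^{-2}$ of $q(t)$.

For $t_m\ge s_1/8$ and large $N$, we have $N\tau_m^{-\nu}<1$. At these steps there is no exceptional neuron. Consecutive intervals $[2t_m,8t_m]$ share an endpoint, so their labels agree.

Define $\ell_i=1\{\phi^i_{s_1}\ge1/2\}$. Since $k$ is arbitrary, $N^{-1}\sum_i\ell_i\to q$ in probability and, with probability tending to one,
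$$
|\phi^i_s-\ell_i|\le1/N\qquad\text{for all }i\text{ and all }s\in[s_1,s_2]. \tag{S10}
$$

*Step 3: the structure is permanent.* It is enough to prove (6) for small $\eta$. Condition on $\mathcal F_{s_1}$, on the event that both classes contain at least $\kappa N/4$ neurons.

For each $j$, start two stationary two-state chains $\underline V^j,\overline V^j$ at time $s_1$, independently of the past and of the other neurons. Drive them by the marks of $j$, with spiking rates $a_0$ and $a_1$. After the first down mark, $\underline V^j\le V^j\le\overline V^j$ forever. With probability tending to one, this ordering holds for every $j$ from time $s_2$ on.

Call a time *atypical* if, in one of the two classes, the average of $\underline V^j$ is below $v_0-\eta$ or the average of $\overline V^j$ is above $v_1+\eta$. Each of these four conditions defines a stationary process. By Hoeffding's inequality, each holds at a given time with probability at most $e^{-c\eta^2N}$.

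Fix $\eta'>0$. The maximal ergodic inequality shows that, outside an event of probability $Ce^{-c\eta^2N}/\eta'$, the atypical times in $[s_1,s]$ have measure at most $\eta's$, simultaneously for all $s\ge s_1$.

Next, apply (S4) with $(a,b)=(a_{\ell_i},a_{\ell_j})$. We use Poisson tails, (S1) on dyadic time intervals, and a union bound. With probability tending to one, for all $i\ne j$,
$$
|W^{ij}_{s_1}|\le Cs_1,\qquad|M^{ij}_s-M^{ij}_{s_1}|\le\eta s/4\quad\text{for all }s\ge N^\varepsilon .
$$

Work on all these events. Let $s_*$ be the infimum of the times $s\ge N^\varepsilon$ at which $|W^{ij}_s-D_{\ell_i\ell_j}s|>\eta s$ for some pair. Consider a time $s\in[s_2,s_*)$ that is not atypical. The mean activity of each class then lies in $[v_0-\eta,v_1+\eta]$. By (7), for small $\eta$ and large $N$,
$$
(2\ell_i-1)I^i_s\ge\kappa\delta s/4\qquad\text{for every }i,
$$
and hence $|\phi^i_s-\ell_i|\le1/N$.

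Combining this with (S10) and (S4), we find, for $N^\varepsilon\le s\le s_*$,
$$
|W^{ij}_s-D_{\ell_i\ell_j}s|\le Cs_1+C(1/N+\eta')s+\eta s/4\le\eta s/2,
$$
provided that $\eta'$ is small and $N$ is large. By right continuity, $s_*=\infty$. The same estimate, with (S3) in place of (S4), gives the bound on $n^i$ in (6). ∎

**Remark S1.** The $D_{kl}$ are continuous in $p^\pm$ for locally uniform convergence, and so are $q(t)$ and $d(t)$. Suppose that $\tau\ge\tau_*(K,\kappa)$, that $d(t)<\tau^{-2}$, and that $q(t)$ has margin $2\kappa$. Main Result 2 then applies to all curves in a neighbourhood of $p^\pm$. We verify these three conditions in both cases of Main Result 1.

### E. The case of a narrow range of rates

Since $G^+(a)=G^-(a)$, the numbers
$$
c_1=\partial_1D(a,a)=-r(a)^2(G^-)'(a),\qquad c_2=-\partial_2D(a,a)=-r(a)^2(G^+)'(a)
$$
are positive. As $\delta\to0$, the rescaled mean incoming weight will be described by
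$$
dX_\tau=\big[c_1(1_{\{X_\tau>0\}}-\theta)-c_2(\pi_\tau-\theta)\big]d\tau+\sigma\,dB_\tau,\qquad\pi_\tau=\mathbb P(X_\tau>0),\quad X_0=0. \tag{S11}
$$
Put $\pi_-=\theta-\theta c_1/c_2$ and $\pi_+=\pi_-+c_1/c_2$, so that $\pi_-<\theta<\pi_+$. The drift equals $c_2(\pi_+-\pi_\tau)$ to the right of $0$, and $c_2(\pi_--\pi_\tau)$ to the left. In this subsection, constants may depend on all fixed parameters, but not on $\delta$.

#### 1. The limit diffusion

**Lemma S4.** *For every weak solution of (S11) with $\sigma>0$, $\pi_\tau$ converges to a limit $\pi_\infty\in(0,1)\cap(\pi_-,\pi_+)$. The probability that $X$ visits $0$ after time $\tau$ decays exponentially in $\tau$.*

*Proof.* The drift is bounded. By Girsanov's theorem, the law of $X_\tau$ is equivalent to Lebesgue measure for $\tau>0$. In particular, $\pi$ is continuous on $(0,\infty)$.

*The law spreads out.* For a smooth bounded drift $b$ that is nondecreasing in $x$, the density $u$ of the diffusion satisfies
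$$
\frac d{d\tau}\|u\|_2^2=-\sigma^2\|\partial_xu\|_2^2-\int(\partial_xb)\,u^2\le-c\|u\|_2^6 .
$$
Here we used Nash's inequality $\|u\|_2^6\le C\|\partial_xu\|_2^2\|u\|_1^4$ [17]. Thus $\|u\|_2^2\le C\tau^{-1/2}$, with $C$ depending only on $\sigma$.

Treat $\pi$ as given, and approximate the drift of (S11) boundedly and almost everywhere by such drifts. By Girsanov's theorem, the laws converge in total variation. Therefore $\mathbb P(|X_\tau|\le y)\le C\sqrt y\,\tau^{-1/4}$.

*The fraction converges.* Suppose that the drift on the right is at least $b>0$ during a time interval. Put $\lambda=b/\sigma^2$ and $F(x)=\min(1,e^{-\lambda x})$. By the Itô–Tanaka formula,
$$
F(X_\tau)+\frac{\lambda b}2\int^\tau F(X_u)1_{\{X_u>0\}}\,du \tag{S12}
$$
is a supermartingale on that interval. Stopping it when $X$ reaches $0$ gives, for $\tau<\tau'$ in the interval,
$$
\pi_\tau-\pi_{\tau'}\le\mathbb E[F(X_\tau);X_\tau>0]. \tag{S13}
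$$
The right side tends to zero as $\tau\to\infty$, because the law spreads out.

So $\pi$ makes only finitely many downcrossings of any interval $[x,y]$ with $x<y<\pi_+$. Symmetrically, it makes only finitely many upcrossings if $\pi_-<x<y$. Every interval contains a subinterval of one of these two kinds. Hence $\pi$ converges.

*The limit lies strictly between $\pi_-$ and $\pi_+$.* Suppose that $\pi_\infty\le\pi_-$. Then (S12) is a supermartingale on a half-line, so the right side of (S13) is integrable in $\tau$. Letting $\tau'\to\infty$ in (S13) shows that $(\pi_\tau-\pi_-)^+$ is integrable.

The drift is everywhere at least $-c_2(\pi_\tau-\pi_-)^+$. Hence $X_\tau\ge\sigma B_\tau-C$, and $\limsup X_\tau=+\infty$. The bounded supermartingale $F(X_\tau)$ converges, so its limit is $0$ and $X_\tau\to+\infty$. This gives $\pi_\infty=1>\pi_-$, a contradiction. The symmetric argument gives $\pi_\infty<\pi_+$.

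*Visits to zero stop.* At large times, the drift now points away from $0$ and has size at least some $b>0$. With $\lambda=b/\sigma^2$, the generator applied to $1/\cosh(\lambda x)$ is at most $-\sigma^2\lambda^2/(2\cosh(\lambda x))$. By optional stopping, the probability of a visit to $0$ after $\tau$ is at most
$$
\mathbb E[1/\cosh(\lambda X_\tau)]\le Ce^{-c\tau}.
$$
The same supermartingale shows that a path away from $0$ at a late time never returns with positive probability. Both half-lines carry mass, so $0<\pi_\infty<1$. ∎

#### 2. Proof of Main Result 1(a)

The constant $K$ can be chosen independently of small $\delta$. It is enough to show that every sequence $\delta\to0$ has a subsequence along which the conditions of Remark S1 eventually hold.

*Step 1: tightness.* Put $X^\delta_\tau=\delta\,\mathbb E'w_{\tau/\delta^2}(Z,Z')$. Apply (S4) at rates $(a,a)$, noting that $\alpha_u-a=\delta(\phi_u-\theta)$. This gives
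$$
X^\delta_\tau=\delta^2\int_0^{\tau/\delta^2}\mathbb E'\big[(\phi_u-\theta)f+(\phi'_u-\theta)g\big]du+\delta\,\mathbb E'M_{\tau/\delta^2}+O(\delta). \tag{S14}
$$
The compensated jumps of $Z'$ vanish under $\mathbb E'$. So $\mathbb E'M$ is a regular martingale, and the time derivative of its bracket is
$$
\alpha_u(\mathbb E'f)^2+\beta(\mathbb E'\tilde f)^2,\qquad\tilde f(z,z')=v\,[\chi((0,s),z')-\chi(z,z')].
$$
Write each square as an expectation over two independent copies, and apply (S5). The bracket of the martingale in (S14) converges in $L^1$ to $\sigma^2\tau$, for a constant $\sigma^2$. Jensen's inequality gives $\sigma^2\ge a\bar f^{\,2}=ac_1^2>0$.

The jumps are $O(\delta)$. By the martingale central limit theorem [18, Theorem 7.1.4], this martingale converges to $\sigma B$. The integral in (S14) is uniformly Lipschitz in $\tau$. Along a subsequence, $X^\delta$ therefore converges in law to a continuous process $X$, equal to $\sigma B$ plus a bounded adapted drift. The martingale property passes to the limit, so $B$ is a Brownian motion in the joint filtration. By Girsanov's theorem, $\mathbb P(X_\tau=0)=0$ for $\tau>0$.

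*Step 2: the current follows $X^\delta$.* The equation for $V$ gives
$$
|\mathbb E[V_t\mid\mathcal F_s]-v(a)|\le C\delta+e^{-c(t-s)},
$$
and (S4) gives $\mathbb E|w_s|\le C(1+\sqrt s+\delta s)$. In the identity
$$
I_t-v(a)\,\mathbb E'w_t=\mathbb E'[(V'_t-v(a))w_t],
$$
write $w_t=w_s+(w_t-w_s)$ with $s=(t-\log^2\delta)^+$. For $t\le T/\delta^2$, the $L^1$ norm of the right side is then at most $C_T\log^2\delta$. Hence
$$
\sup_{\tau\le T}\mathbb E\big|\delta I_{\tau/\delta^2}-v(a)X^\delta_\tau\big|\to0 .
$$
It follows that, whenever $\tau_\delta\to\tau>0$,
$$
\phi_{\tau_\delta/\delta^2}-1_{\{X^\delta_\tau>0\}}\longrightarrow0\quad\text{in probability}. \tag{S15}
$$

*Step 3: identification of the limit.* Divide the rescaled time into intervals of length $1/m$. On each interval, replace $\phi$ and $\phi'$ in (S14) by the indicators that $X^\delta$ and its copy are positive at the left endpoint. By (S15) and the continuity of $X$, the $L^1$ error vanishes as $\delta\to0$ and then $m\to\infty$.

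On each interval, (S5) now allows us to replace $f$ by $\bar f=c_1$ and $g$ by $\bar g=-c_2$. Thus $X$ solves (S11).

*Step 4: the criterion.* As $\delta\to0$, we have $v_k\to v(a)$ and $D_{kl}/\delta\to c_1(k-\theta)-c_2(l-\theta)$. After division by $\delta$, the two left sides in (7) therefore converge to $v(a)c_2(\pi_+-q)$ and $v(a)c_2(\pi_--q)$. By Lemma S4, there are $\kappa>0$ and an open neighbourhood of $\pi_\infty$ whose points all have margin $2\kappa$ for small $\delta$.

Choose $\tau\ge\tau_*(K,\kappa)$ such that $\pi_\tau$ lies in this neighbourhood and $X$ visits $0$ after $\tau$ with probability less than $\tau^{-2}$. By (S15), $q(\tau/\delta^2)\to\pi_\tau$. Applying (S15) also at times that nearly attain the supremum in (5), we get
$$
\limsup_{\delta\to0}d(\tau/\delta^2)\le\sup_{\tau\le\tau'\le2\tau}\mathbb P(X_\tau X_{\tau'}<0)<\tau^{-2}.
$$
Remark S1 now applies. ∎

### F. The case of broad curves

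We prove Main Result 1(b). By Remark S1, it is enough to study the typical neuron for $p^+\equiv p^-\equiv A$. Here the constants may depend on all the parameters.

In this case $D(a,b)=A(r(a)-r(b))$. So the points of any compact subset of $(0,1)$ have a common margin. We must show that $q(t)$ converges in $(0,1)$ and that $d(t)=o(t^{-2})$.

Since $w_t=w_0+A(n_t-n'_t)$, we have, for $t\ge1$,
$$
I_t=m_t(w_0+AY_t),\qquad m_t=\mathbb EV_t\ge c,\qquad Y_t=n_t-\Theta_t,\qquad\Theta_t=\frac{\mathbb E[V_tn_t]}{m_t}\le Ct .
$$
The neuron thus compares its spike count with the moving threshold $\Theta_t$.

*Step 1: the spike count spreads out.* We adapt Erdős's argument for the Littlewood–Offord problem [19]. At each time, the spiking rate is a deterministic nondecreasing function of $n_t$. Put $U=n-V$.

Consider two trajectories with this rate function and the same marks, and suppose that $V\le V^*$ and $U\le U^*$. Then $n\le n^*$, so their rates are ordered. An up mark therefore preserves $V\le V^*$, and it changes neither $U$ nor $U^*$. A down mark adds $V$ to $U$ and $V^*$ to $U^*$. Thus both inequalities persist, and $U^*-U$ never decreases.

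Call an interval $(k,k+1]$ *special* if its marks are, in order, either (up, down) or (up, down, up, down), with all heights $z\le a_0$. Whatever the state at its start, such an interval ends with $V=0$ and raises $U$ by $1$ or $2$, respectively.

Condition on $Z_0$, on the positions of the $m$ special intervals in $(0,t]$, and on all the other marks. The choices between the two patterns are then i.i.d. nondegenerate bits, and $U_t$ is strictly increasing in each bit. Every level set of $U_t$ is therefore an antichain $\mathcal A$ in $\{0,1\}^m$.

Lubell's inequality $\sum_{x\in\mathcal A}\binom m{|x|}^{-1}\le1$ [20] bounds its probability by the largest atom of a binomial law, which is at most $C/\sqrt{1+m}$. Since $m\to\infty$ almost surely as $t\to\infty$, we obtain, for every fixed real $y$,
$$
\mathbb P(|Y_t|\le|y|)\to0,\qquad\text{and hence}\qquad q(t)=\mathbb P(Y_t>y)+o(1). \tag{S16}
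$$

*Step 2: the threshold has bounded speed.* Set
$$
J^+_t=\mathbb E[(v_1-V_t)Y_t^+],\qquad J^-_t=\mathbb E[(V_t-v_0)Y_t^-],\qquad J=J^++J^- .
$$
The function $J$ is an analogue of the Lyapunov function for best-response dynamics in zero-sum games [21]. We show that it is bounded.

Let $\psi\ge0$ be $1$-Lipschitz. Since $\alpha\le a_1$, the function $g(s)=\mathbb E[(v_1-V_s)\psi(n_s)]$ satisfies $g'\ge-\gamma_1g-C$. Since $\alpha\ge a_0$, the function $\mathbb E[(V_s-v_0)\psi(n_s)]$ satisfies the same inequality with $\gamma_0$. For fixed $t$, choose $\psi(n)=(n-\Theta_t)^\pm$, for which $\psi(0)\le Ct$. Integrating up to time $t$ gives $J^\pm_t\ge-C$.

Next, differentiate the identity $\mathbb E[V_tY_t]=0$. By the exponential tails of $\phi$, replacing $\alpha_t$ by $a_1$ on $\{Y_t>0\}$ and by $a_0$ elsewhere changes $\alpha_tY_t$ by a bounded amount. Hence
$$
m_t\dot\Theta_t=\mathbb E\big[(\alpha_t(1-V_t)-\beta V_t)Y_t\big]+O(1)=\gamma_1J^+_t+\gamma_0J^-_t+O(1). \tag{S17}
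$$
The same identity gives $J_t=\mathbb E[v_1Y_t^+-v_0Y_t^-]$. So, for $s<t$, there is a random slope $\omega\in[v_0,v_1]$ such that
$$
J_t-J_s=\mathbb E[\omega(n_t-n_s)]-\mathbb E[\omega]\,(\Theta_t-\Theta_s). \tag{S18}
$$
If $J$ is large, then $\dot\Theta$ is large by (S17), and $J$ decreases by (S18). Therefore $J$, $J^\pm$ and $\dot\Theta$ are bounded on $[1,\infty)$.

*Step 3: the threshold is slower than a fast neuron.* Insert (S3), with $a=a_1$, into (S18). As $J$ is bounded,
$$
\Theta_t-\Theta_s\le r_1(t-s)-c\int_s^t\mathbb E[(1-\phi_u)(1-V_u)]\,du+C\sqrt{t-s}+C .
$$
With a fixed positive probability, the interval $(u-1,u]$ contains a down mark and no up mark. If also $Y_{u-1}$ is below a large negative constant, then $V_u=0$ and $\phi_u\le1/2$, because $\dot\Theta$ is bounded. By (S16), the integrand is thus at least $c(1-q(u-1))-o(1)$.

Fix $\eta>0$. On any sufficiently late interval on which $q\le1-\eta$, we deduce that $\Theta_t-\Theta_s\le(r_1-c_\eta)(t-s)+C_\eta$. By (S3),
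$$
Y_t-Y_s\ge c_\eta(t-s)-C_\eta+R^+_t-R^+_s, \tag{S19}
$$
where $R^+$ is neutral at rate $a_1$.

In the same way, $\mathbb E[\phi_u(1-V_u)]\ge cq(u-1)-o(1)$. On sufficiently late intervals on which $q\ge\eta$, this gives $\Theta_t-\Theta_s\ge(r_0+c_\eta)(t-s)-C_\eta$. The analogue of (S19) then holds for $-Y$, with a process $R^-$ neutral at rate $a_0$.

*Step 4: the fraction converges in $(0,1)$.* Suppose that (S19) holds on $[s,t]$. While $Y\ge y$, with $y$ large, the drift of $R^+$ is at least $-c_\eta/2$. By (S1), a neuron with $Y_s\ge2y$ therefore stays above $y$ until $t$, with a conditional probability that tends to one as $y\to\infty$, uniformly in $s$ and $t$.

Together with (S16), this gives $q(t)\ge q(s)-o(1)$ as $s\to\infty$. So the continuous function $q$ makes only finitely many downcrossings of any compact interval in $(0,1)$. Hence it converges.

If its limit were $0$, then (S19) would hold on a half-line $[s,\infty)$. Since $\mathbb P(Y_s\ge2y)>0$, the neuron would stay above $y$ forever with positive probability. This contradicts $q\to0$.

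If its limit were $1$, then $\Theta_s\to\infty$ by Step 3. Hence $\mathbb P(Y_s\le-2y)\ge\mathbb P(n_s=0)>0$ for large $s$, and the symmetric argument gives a contradiction.

*Step 5: conclusion.* Both inequalities (S7) now hold at all large times. Condition (S8) follows from $I_t=m_t(w_0+AY_t)$. Apply Lemma S2 with starting time $3t/4$, $\zeta=\infty$ and $\nu=3$. With probability $1-O(t^{-3})$, the current has a constant sign and size at least $ct$ on $[t,2t]$. Thus $d(t)=O(t^{-3})$, and Remark S1 applies at every sufficiently large $t$. ∎

### G. Proof of Main Result 3

The first inequality follows from (4). For the second, suppose that $\mathbb E|I_t|=o(t)$. Constants may depend on all the parameters.

Let $\bar r$ and $\bar p$ be the limits of the population rate and of $\mathbb Ep^-(S_t)$. By (S3), $\bar r\ge r_0>0$. As a function of the neuron's own trajectory, the current (4) reads
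$$
I_t=w_0\mathbb EV_t+\int_0^tC^+(t,u)\,dn_u-\int_0^tC^-(t,u)\,p^-(S_u)\,du. \tag{S20}
$$
Here $C^+(t,u)=\mathbb E[V_tp^+(S_{u-})]\in[0,1]$, and $C^-(t,\cdot)\in[0,a_1]$ is the density of the measure $\mathbb E[V_t\,dn_u]$ on $[0,t]$.

Put $\Gamma^\pm_t=\int_0^tC^\pm(t,u)\,du$. For large $t$,
$$
\Gamma^-_t=\mathbb E[V_tn_t]\ge c\,\mathbb En_{t-1}\ge ct .
$$
Taking expectations in (S20) gives $\bar r\,\Gamma^+_t=\bar p\,\Gamma^-_t+o(t)$.

Now keep the kernels $C^\pm$ fixed, and evaluate (S20) under the law $\mathbb Q_a$ of a neuron with constant rate $a$ and the same initial law. Exponential convergence to stationarity gives
$$
\mathbb E_{\mathbb Q_a}I_t=r(a)\big[\Gamma^+_t-G^-(a)\Gamma^-_t\big]+O(1)=r(a)\,\Gamma^-_t\big[\bar p/\bar r-G^-(a)\big]+o(t).
$$
Since $G^-(a_1)<G^-(a_0)$, either $\bar p/\bar r>G^-(a_1)$ or $\bar p/\bar r<G^-(a_0)$.

In the first case take $\mathbb Q=\mathbb Q_{a_1}$, so that $\mathbb E_{\mathbb Q}I_t\ge2ct$ for large $t$. By the coupling in Lemma S1, the expected future contribution to (S20) changes by at most $C$ when the present state is changed. Hence $s\mapsto\mathbb E_{\mathbb Q}[I_t\mid\mathcal F_s]$ is a regular martingale, and it starts within $C$ of its mean. By (S1), $\mathbb Q(I_t<ct)$ decays exponentially in $t$. Therefore
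$$
\mathbb E_{\mathbb Q}\int_0^\infty(\alpha(I_u)-a_1)^2\,du<\infty .
$$
Inequality (S2) on $[0,t]$ now gives $\liminf_t\mathbb P(I_t\ge ct)>0$. This contradicts $\mathbb E|I_t|=o(t)$.

In the second case, the same argument with $\mathbb Q_{a_0}$ gives $\liminf_t\mathbb P(I_t\le-ct)>0$, again a contradiction. ∎
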